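# Beyond the Power Function: Sharp Ultimate Bounds for Native Space Adaptive Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ultimate bound of a native space adaptive observer with $N$ kernel centers is usually expressed through the power function. This paper determines how far that dependence can be improved. We assume fixed gains, noise-free outputs in a cube of $\mathbb R^m$, centers fixed in that cube, and matched uncertainties in a ball of the Sobolev space $H^s$, with $s>m/2$ an integer. For the Sobolev–Matérn kernel, no placement of the centers beats the power function rate $N^{-s/m+1/2}$. Arbitrarily small perturbations of the kernel, which preserve the native space and barely change the power function, do beat it. The optimal worst-case rate is $N^{-s/m+m/(4s)}$ for well-separated centers and $N^{-s/m}$ for unrestricted centers. For translation-invariant kernels and well-separated centers, a fourth rate is found up to a logarithmic factor.

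## I. Introduction

This paper establishes the best accuracy that the adaptive observer of Niu *et al.* [1] can extract from $N$ kernel centers. That observer estimates the state of a plant whose matched uncertainty lies in a vector-valued reproducing kernel Hilbert space, or native space. Without noise, its stated ultimate bound is proportional to the supremum of the power function. For the Sobolev space $H^s$ in $m$ variables, this supremum decays at best like $N^{-\nu/m}$, where $\nu\triangleq s-m/2$.

The power function measures the error of interpolation at the centers. An observer, however, senses the uncertainty along the whole output trajectory. We show that, for fixed gains and noise-free outputs, its worst-case ultimate error has the order of the *best uniform approximation* from the span of the kernel sections. For integer $s$, with outputs and centers in a cube, the optimal order over the unit ball of $H^s$ is $N^{-\alpha}$, with $\alpha$ as follows.

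| Kernel with native space $H^s$ | Centers | Optimal $\alpha$ | If $s=m$ |
|---|---|---|---|
| Sobolev–Matérn | unrestricted | $\nu/m$ | $1/2$ |
| translation-invariant | well separated | $2s\nu/(m(s+\nu))$ | $2/3$ |
| unrestricted | well separated | $s/m-m/(4s)$ | $3/4$ |
| unrestricted | unrestricted | $s/m$ | $1$ |

The upper and lower bounds match up to constants, except for a factor $\log^2N$ in the second row. In each row, one kernel serves all $N$ and all uncertainties, and it can be taken arbitrarily close to the Matérn kernel.

The rate $N^{-s/m}$ is that of the Kolmogorov width. Its gap from interpolation goes back to Kashin [3] and was studied for native spaces by Steinwart [4], but those results allow arbitrary subspaces. Greedy kernel interpolation attains this rate with centers that depend on the target [5]. Equivalent kernels can be tailored to a single target [6] and can worsen the bias of kernel regression [7]. Designing a generating function so that its sections approximate well is an idea used for neural networks in [8]. We know of no earlier result that beats the power function rate, over the whole Sobolev ball, with sections of its reproducing kernel at fixed centers. Our constructions build on Kashin's random subspaces and on the analysis of random convolutions in [9].

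Section II collects notation, and Section III poses the problem. Section IV characterizes the ultimate error and proves the lower bounds. Section V constructs kernels that attain them. Section VI specializes the results to a rigid body, and Section VII concludes.

## II. Notation on Sobolev Native Spaces

Let $\Omega\triangleq[0,1]^m$, let $s>m/2$ be an integer, and let $\mathcal H\triangleq H^s(\mathbb R^m)$, with inner product $\langle g,g'\rangle\triangleq\int g\,(1-\nabla^2)^sg'$ and norm $\|\cdot\|$. Its reproducing kernel is the *Matérn kernel* $\Phi_y\triangleq\Phi(\cdot-y)$, where $\hat\Phi(\omega)=(1+|\omega|^2)^{-s}$. We write $\|\cdot\|_\infty$ for the supremum over $\Omega$, $|\cdot|$ for the Euclidean norm, and $Q_Y$ for the orthogonal projection of $\mathcal H$ onto $Y$. Constants in $\lesssim$ and $\asymp$ are independent of $N$ and of the other scale parameters.

**Definition 1.** Let $\eta\in(0,1)$. A kernel $\mathfrak K$ is *$\eta$-admissible* if $\mathfrak K_y=T\Phi_y$ for all $y$, where $T$ is self-adjoint on $\mathcal H$ and $\|T-I\|\le\eta$.

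Such a kernel has native space $\mathcal H$, with inner product $\langle g,g'\rangle_{\mathfrak K}=\langle g,T^{-1}g'\rangle$. Its power function is within the factors $\sqrt{1\pm\eta}$ of that of $\Phi$. Every kernel with native space $\mathcal H$ is a positive multiple of an admissible one.

Given $N\ge2$ distinct *centers* $\xi_i\in\Omega$, let $\mathcal H_N\triangleq\operatorname{span}\{\mathfrak K_{\xi_i}\}$, and let $\Pi_N$ be the $\mathfrak K$-orthogonal projection onto $\mathcal H_N$. The *separation* $q$ is the least distance between two centers in the maximum norm. Always $q\lesssim N^{-1/m}$, and the centers are *well separated* if $q\asymp N^{-1/m}$.

For a signed measure $\mu$ on $\Omega$, let $a_\mu\triangleq\Phi*\mu$, so that $\langle g,a_\mu\rangle=\int g\,d\mu$. Let $\mathcal A\triangleq\{a_\mu:\|\mu\|_{\rm TV}\le1\}$. By the Hahn–Banach theorem, the *deviation* of $\mathcal H_N$ satisfies

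$$D_N\triangleq\sup_{\|g\|\le1}\min_{v\in\mathcal H_N}\|g-v\|_\infty=\sup\{\|a\|:a\in\mathcal A,\ a\perp\mathcal H_N\}.\tag{1}$$

We use the following known facts.

- **(F1)** For every $M\ge1$, the set $\mathcal A$ is covered by $2^M$ balls of radius $O(M^{-s/m})$. This combines the entropy of the Sobolev embedding [10] with duality [11]; see [4, Eqs. (4), (33)].
- **(F2)** If $g\in\mathcal H$ vanishes on a subset of $\Omega$ with fill distance $O(h)$, then $\|g\|_{L^2(\Omega)}\lesssim h^s\|g\|$ and $\|g\|_\infty\lesssim h^\nu\|g\|$ [2, Sec. 11.6].
- **(F3)** The expected supremum of a centered subgaussian process is at most a constant times the *entropy integral* $\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is the covering number in the metric of the increments (Dudley's inequality [12, Ch. 8]).

Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^m)$ with $\varphi(0)=1$. For $h\le1$, let $\varphi_{z,h}\triangleq\varphi((\cdot-z)/h)$, and define the *bump* $b_{z,h}\triangleq\varphi_{z,h}/\|\varphi_{z,h}\|$. Scaling gives

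$$\|\varphi_{z,h}\|\asymp h^{-\nu},\qquad\|b_{z,h}\|_{L^2}\lesssim h^s,\qquad|\langle g,b_{z,h}\rangle|\lesssim h^{-\nu}\|g\|_\infty,\tag{2}$$

where the last bound requires the bump to be supported in $\Omega$.

Since $s$ is an integer, bumps with disjoint supports are orthogonal. Hence, $\sum_ic_i\varphi_{\xi_i,q}$ interpolates the data $c\in\mathbb R^N$ and has norm $O(q^{-\nu}|c|)$. It follows that every $v=\sum_ic_i\mathfrak K_{\xi_i}$ satisfies

$$\|v\|\lesssim q^{-\nu}N^{1/2}\max_i|v(\xi_i)|,\qquad|c|\lesssim q^{-\nu}\|v\|.\tag{3}$$

Indeed, $v$ has the least $\mathfrak K$-norm among interpolants of its values, and $|c|^2=\langle v,\sum_ic_i\varphi_{\xi_i,q}\rangle_{\mathfrak K}$.

Finally, let $\Delta_\theta g\triangleq g(\cdot+\theta)-g$ and $r\triangleq2s+m+1$.

**Lemma 1.** *If $0<h\le1$ and $\theta\in[0,h]^m$, then $|\Delta_\theta^r\Phi(z)|\lesssim h^{2\nu}(1+|z|/h)^{-m-1}$.*

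*Proof.* The function $z\mapsto h^{-2\nu}(\Delta^r_\theta\Phi)(hz)$ has Fourier transform $(e^{\mathrm i\omega\cdot\theta/h}-1)^r(h^2+|\omega|^2)^{-s}$. Its derivatives of order at most $m+1$ are $O(1)$ for $|\omega|\le1$, by the choice of $r$, and $O(|\omega|^{-2s})$ elsewhere. They are therefore bounded in $L^1$, uniformly in $h$ and $\theta$. Integration by parts gives the result. ∎

## III. Problem Statement

Following [1], consider the plant, observer, and adaptive law

$$\dot x=Ax+B(u+f(y)),\qquad y=Cx+\delta,\tag{4}$$

$$\dot{\hat x}=A\hat x+L(y-C\hat x)+B(u+\hat f(y)),\tag{5}$$

$$\dot{\hat f}=\sigma(|e|_P)\,(\Pi_N\mathfrak K_y)\,\Gamma(y-C\hat x).\tag{6}$$

Here, $f\in\mathcal H^m$ is unknown, $\hat f(t)\in\mathcal H_N^m$, $e\triangleq x-\hat x$, and $|e|_P^2\triangleq e^{\rm T}Pe$. The matrix $B$ has full column rank $m$, and $\Gamma$ and $P$ are symmetric and positive-definite. With $A_e\triangleq A-LC$, we assume that, for some $\epsilon>0$,

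$$A_e^{\rm T}P+PA_e\preceq-\epsilon P,\qquad PB=C^{\rm T}.\tag{7}$$

The *gate* $\sigma$ is locally Lipschitz, with $0\le\sigma(\varrho)\le1+\varrho$. It is a *dead-zone of width $d$* if it vanishes exactly on $[0,d]$. As in [1], the gate depends on the state error, which we measure in the norm defined by $P$.

To isolate the effect of $N$, we set $\delta\equiv0$. The plant and the gains are fixed. We seek the kernel, centers, and gate that minimize the worst value of $\limsup_{t\to\infty}|e(t)|_P$ over $\|f\|\le1$ and over bounded inputs that keep $y$ in $\Omega$.

## IV. Limits on the Ultimate Bound

Let $\rho_N(f)\triangleq\min_{v\in\mathcal H_N^m}\|f-v\|_\infty$. The next result shows that this distance determines the ultimate error. Its first part is a standard dead-zone argument; compare [13].

**Theorem 1.** *Consider (4)–(7) with $\delta\equiv0$ and an admissible kernel.*

*(i) If $y$ remains in $\Omega$ and $\sigma$ is a dead-zone of width $d\ge d_0\triangleq2\epsilon^{-1}\|P^{1/2}B\|\rho_N(f)$, then $\limsup_{t\to\infty}|e|_P\le d$.*

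*(ii) For every gate, every $f$, and all initial conditions with $y(0)\in\Omega$, there are a continuous input and a corresponding trajectory with $y$ in $\Omega$ such that*

$$\limsup_{t\to\infty}|e|_P\ge\min\{1,c\,\rho_N(f)\}.$$

*The input is bounded. Its bound and the constant $c>0$ are independent of the kernel, the centers, and the gate.*

*Proof.* The error satisfies

$$\dot e=A_ee+B(f-\hat f)(y).\tag{8}$$

Let $v$ attain $\rho_N(f)$, and set $\tilde f\triangleq v-\hat f$, $\varrho\triangleq|e|_P$, and

$$V\triangleq\int_0^\varrho\sigma(w)w\,dw+\tfrac12\langle\tilde f,\Gamma^{-1}\tilde f\rangle_{\mathfrak K}.$$

By (7) and the reproducing property, the terms in $\tilde f(y)$ cancel from $\dot V$. Thus, while $y\in\Omega$,

$$\dot V\le-\tfrac\epsilon2\,\sigma(\varrho)\,\varrho\,(\varrho-d_0).\tag{9}$$

For any gate, the right-hand side is bounded above, so the observer has no finite escape time.

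In case (i), $V$ is nonincreasing. Hence, $\tilde f$ is bounded, and so are $e$ and $\dot e$ by (8). Barbalat's lemma shows that the right-hand side of (9) tends to zero, which proves (i).

For (ii), note that $CB=B^{\rm T}PB$ is invertible. The output follows any $C^1$ path $y_*$ in $\Omega$ starting at $y(0)$ under the input

$$u=(CB)^{-1}(\dot y_*-CAx)-f(y_*).$$

The vector $\zeta\triangleq x-B(CB)^{-1}y$ satisfies $C\zeta=0$ and $\zeta^{\rm T}PB=0$. Therefore,

$$\tfrac{d}{dt}|\zeta|_P^2\le-\epsilon|\zeta|_P^2+2\zeta^{\rm T}PAB(CB)^{-1}y,$$

and $x$ and $u$ are bounded whenever $\dot y_*$ is.

At time $2j$, choose $z_j\in\Omega$ with $|f(z_j)-\hat f(2j,z_j)|\ge\rho_N(f)$. Move $y$ to $z_j$ along a segment during $[2j,2j+1]$, using a fixed smooth ramp, and hold it there until $2j+2$. Let $E_j$ be the maximum of $|e|_P$ on $[2j,2j+2]$, and suppose that $E_j\le1$.

Since $|(\Pi_N\mathfrak K_y)(z)|\le2\Phi(0)$, the law (6) changes $\hat f(\cdot,z_j)$ by $O(E_j)$ on this interval. Multiplying (8) by $(CB)^{-1}C$ and integrating over $[2j+1,2j+2]$ then gives $\rho_N(f)\lesssim E_j$. Hence, $E_j\ge\min\{1,c\rho_N(f)\}$ for every $j$. ∎

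Working componentwise gives $\sup_{\|f\|\le1}\rho_N(f)=D_N$. Thus, **with the best gate, the worst-case ultimate error has order $D_N$.** Moreover, $\rho_N(f)\le D_N\|(I-\Pi_N)f\|$, so $D_N$ takes the place of the power function in the bound of [1].

Part (i) also tolerates continuously differentiable noise, provided the gate is evaluated at $e+B(CB)^{-1}\delta$. That signal obeys (8) with the additional input $B(CB)^{-1}\dot\delta-AB(CB)^{-1}\delta$, so $d_0$ increases by $O(\sup(|\delta|+|\dot\delta|))$. We claim no upper bound for noise that is merely bounded. Part (ii) concerns the architecture (5)–(6), and does not apply to unknown-input observers [14], which do not estimate $f$.

**Theorem 2.** *Consider an $\eta$-admissible kernel and $N$ centers in $\Omega$ with separation $q$.*

*(i) For the Matérn kernel, $D_N\gtrsim N^{-\nu/m}$.*

*(ii) In general, $D_N\gtrsim N^{-s/m}+(q^\nu/N)^{\nu/s}$.*

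*(iii) If the kernel is translation-invariant and the centers are well separated, then $D_N\gtrsim N^{-2s\nu/(m(s+\nu))}$.*

*Proof.* Call a bump $b=b_{z,h}$ *free* if it is supported in $\Omega$ and vanishes at the centers. If $v\in\mathcal H_N$ is a best approximation of a free bump, then $|v(\xi_i)|\le D_N$. Since $1=\langle b-v,b\rangle+\langle v,b\rangle$, the estimates (2) and (3) give

$$1\lesssim h^{-\nu}D_N+|\langle v,b\rangle|,\qquad\|v\|\lesssim q^{-\nu}N^{1/2}D_N.\tag{10}$$

If $\Omega$ is divided into $K=h^{-m}\ge2N$ equal cubes, then at least $K/2$ of them carry free bumps. These bumps are orthonormal.

(i) For the Matérn kernel, every free bump is orthogonal to $\mathcal H_N$. Take $K\asymp N$ in (10).

(ii) By Bessel's inequality, some free bump has $\|Q_{\mathcal H_N}b\|^2\le2N/K$. Hence,

$$1\lesssim D_N\big(K^{\nu/m}+Nq^{-\nu}K^{-1/2}\big).$$

Take $K\asymp(Nq^{-\nu})^{m/s}$, which is compatible with $K\ge2N$ because $q\lesssim N^{-1/m}$. This yields the second term of the bound.

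The first term is the classical width bound. Take $K\asymp N$, and let $z_i$ be the midpoints of the cubes. Choose $c\ne0$ such that $\sum_ic_iv(z_i)=0$ on $\mathcal H_N$. Then $\sum_i\operatorname{sign}(c_i)\varphi_{z_i,h}$ has norm $O(N^{s/m})$ and uniform distance at least $1$ from $\mathcal H_N$.

(iii) Here, $T$ commutes with translations. It is therefore a Fourier multiplier, with norm at most $2$ on $L^2$. Let $h\triangleq\frac14N^{-2s/(m(s+\nu))}\le\frac14N^{-1/m}$. The points $z\in[\frac14,\frac34]^m$ for which $b_{z,h}$ is free have measure at least $2^{-m-1}$. Moreover,

$$\int_{\mathbb R^m}\sum_i|(Tb_{z,h})(\xi_i)|^2dz=N\|Tb_{0,h}\|_{L^2}^2\lesssim Nh^{2s}.$$

Thus, some free bump has $\sum_i|(Tb)(\xi_i)|^2\lesssim Nh^{2s}$. Writing $v=\sum_ic_i\mathfrak K_{\xi_i}$ and using (3) and (10), we obtain

$$|\langle v,b\rangle|=\Big|\sum_ic_i(Tb)(\xi_i)\Big|\lesssim Nq^{-2\nu}h^sD_N\asymp h^{-\nu}D_N.$$

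Now (10) gives $D_N\gtrsim h^\nu$. ∎

By (F2), lattices attain the rate in (i). Part (ii) trades accuracy against separation, in the spirit of Schaback's uncertainty relation for interpolation [15].

## V. Kernels That Attain the Limits

### A. General Kernels

For $\beta\ge1$, define

$$\alpha(\beta)\triangleq\min\Big\{\frac sm,\ \frac{\nu(m+\beta\nu)}{ms}\Big\}.$$

Thus, $\alpha(1)=s/m-m/(4s)$, and $\alpha(\beta)=s/m$ for large $\beta$. By Theorem 2, $D_N\gtrsim N^{-\alpha(\beta)}$ whenever $q\gtrsim N^{-\beta/m}$. This bound is attained for every $\beta$.

**Theorem 3.** *Let $\eta\in(0,1)$, and take as centers the first $N$ points of a sequence in $\Omega$.*

*(i) For every sequence of distinct points, there is an $\eta$-admissible kernel with $D_N\lesssim N^{-\alpha(1)}$ for all $N\ge2$.*

*(ii) For every $\beta>1$, there are a sequence with $q\gtrsim N^{-\beta/m}$ and an $\eta$-admissible kernel with $D_N\lesssim N^{-\alpha(\beta)}$ for all $N\ge2$.*

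*Proof.* Set $\beta=1$ in case (i). Let $U_N\triangleq\operatorname{span}\{\Phi_{\xi_i}:i\le N\}$, and let $M$ range over the powers of two.

*Step 1: A partition of $\mathcal A$.* We partition $\mathcal A$ into $e^{O(M)}$ cells so that any $a,a'$ in the same cell satisfy

$$\|a-a'\|\lesssim M^{-s/m},\qquad\|Q_{U_{2M}}(a-a')\|\lesssim M^{-1/2-\beta\nu/m}.\tag{11}$$

For $\beta=1$, both bounds follow from (F1).

For $\beta>1$, let $q_j\triangleq(1-2^{1-\beta})2^{-\beta j}$, so that $\sum_{j\ge0}2^jq_j=1$. With $\mathbf e_1$ the first coordinate vector, list the centers block by block from

$$\Lambda_j\triangleq\Big(\sum_{i<j}2^iq_i\Big)\mathbf e_1+q_j\{0,\dots,2^j-1\}^m\subset\Omega.$$

The blocks with $j\le\ell$ have joint separation at least $q_\ell$. Hence, $q\gtrsim N^{-\beta/m}$.

Let $\ell$ be minimal with $2^{m\ell}\ge2M$, and set $\kappa\triangleq q_\ell^{2\nu}/M$. Encode $a\in\mathcal A$ by the integers $\lfloor a(\xi)/\kappa\rfloor$ for $\xi\in\Lambda_0\cup\dots\cup\Lambda_\ell$. By (3) for the Matérn kernel, elements with equal codes satisfy the second bound in (11).

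To count the codes, consider the rows of each block parallel to $\mathbf e_1$. A row is determined by its first $r$ entries and its $r$th differences. There are $O((\ell+1)2^{(m-1)\ell})$ initial entries, each with $e^{O(\ell+1)}$ possible values. They contribute $e^{O(M)}$ choices.

By Lemma 1, $\sum_{\xi\in\Lambda_j}|\Delta^r_{q_j\mathbf e_1}a(\xi)|\lesssim q_j^{2\nu}$. Thus, the differences of the code on $\Lambda_j$ form an integer vector of length at most $2^{mj}$, with $\ell_1$-norm

$$O(q_j^{2\nu}/\kappa+2^{mj})=O(M2^{2\nu\beta(\ell-j)}).$$

At most $(2\mathrm e(1+R/p))^p$ vectors in $\mathbb Z^p$ have $\ell_1$-norm at most $R$. The logarithm of the number of choices for all differences is therefore

$$O\Big(\sum_{j\le\ell}2^{mj}(1+\ell-j)\Big)=O(M).$$

Intersecting the code classes with a partition from (F1) proves (11). Fix one representative in each cell.

*Step 2: Random blocks.* Let $K\triangleq\lceil M^{(m+\beta\nu)/s}\rceil$, and note that the exponent exceeds $1$. Let $Z$ be the span of the $\Phi_z$ over a finest uniform lattice in $\Omega$ with at most $K$ points. By (F2),

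$$\operatorname{dist}(a,Z)\lesssim K^{-\nu/m},\qquad a\in\mathcal A.\tag{12}$$

Define $W_M\triangleq U_{2M}\ominus U_M$ and $Y_M\triangleq(U_M+Z)\ominus U_M$, so that $\dim W_M=M$ and $\dim Y_M\le K$. Let $G_M:W_M\to Y_M$ have independent centered Gaussian entries of variance $1/K$ in orthonormal bases, and extend it by zero on $W_M^\perp$.

For bounded $\mathcal B\subset\mathcal H$, the Gaussian Chevet inequality [12, Sec. 8.7] states that

$$\mathbb E\sup_{b\in\mathcal B}\|G_M^*b\|\le K^{-1/2}\Big(M^{1/2}\sup_{b\in\mathcal B}\|b\|+\mathbb E\sup_{b\in\mathcal B}\langle g,b\rangle\Big),\tag{13}$$

where $g$ is a standard Gaussian vector in $Y_M$.

We select the $G_M$ successively. Let $R_M$ be the sum of the ranges already selected, so that $\dim R_M<M$. Let $\mathcal B_M\subset2\mathcal A$ be the set of differences within cells. By (F1), (F3), and (11),

$$\mathbb E\sup_{b\in\mathcal B_M}\langle g,b\rangle\lesssim\int_0^{O(M^{-s/m})}t^{-m/(2s)}dt\lesssim M^{1/2-s/m}.$$

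Apply (13) to the unit balls of $\mathcal H$ and $R_M$, and to $\mathcal B_M$. By Markov's inequality, each of the following bounds fails with probability at most $1/5$:

$$\|G_M\|\le10,\qquad\|Q_{R_M}G_M\|\le10\sqrt{M/K},\qquad\sup_{b\in\mathcal B_M}\|G_M^*b\|\lesssim\sqrt{M/K}\,M^{-s/m}.\tag{14}$$

Suppose that (14) holds for every $M$. The operators $(I-Q_{R_M})G_M$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. Hence, $G\triangleq\sum_MG_M$ converges strongly, and

$$\|G\|\le c_*\triangleq10+10\sum_M\sqrt{M/K}<\infty.$$

The constant $c_*$ is deterministic, so we can fix $\tau\triangleq\eta/(3c_*)$ before selecting any block.

We impose one more condition. For a representative $a_0$, the vector $G_M^*a_0$ is isotropic Gaussian in $W_M$, with coordinate variance $\|Q_{Y_M}a_0\|^2/K$. Bounding the density by its maximum shows that any ball of radius $t\sqrt M$ in $\mathbb R^M$ has standard Gaussian measure at most $(t\sqrt{\mathrm e})^M$. There are $e^{O(M)}$ representatives. Thus, for a small constant $t>0$, with probability at least $4/5$ all of them satisfy

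$$\|Q_{W_M}a_0+\tau G_M^*a_0\|\ge t\tau\sqrt{M/K}\,\|Q_{Y_M}a_0\|.\tag{15}$$

The total failure probability is at most $4/5$, so each $G_M$ can be selected to satisfy (14) and (15).

*Step 3: The kernel.* Let $S\triangleq I+\tau G$ and $T\triangleq SS^*$. Then $\|T-I\|\le\eta$.

If $N$ is a power of two, then $G^*U_N\subset U_N$. Indeed, $G_M^*$ takes values in $U_N$ for $M<N$ and annihilates $U_N$ for $M\ge N$. Since $S^*$ is injective, $S^*U_N=U_N$, and

$$\mathcal H_N=TU_N=SU_N.$$

Now let $a\in\mathcal A$ be orthogonal to $\mathcal H_{2M}$. Then $a+\tau G^*a\perp U_{2M}$. Projecting onto $U_M$ and $W_M$ gives

$$\|Q_{U_M}a\|\le\|a\|/3,\qquad Q_{W_M}a+\tau G_M^*a=0.\tag{16}$$

The first relation and (12) imply that $\|a\|\lesssim\|Q_{Y_M}a\|+K^{-\nu/m}$.

Let $a_0$ represent the cell of $a$. By the second relation in (16), we may replace $a_0$ by $a_0-a$ on the left-hand side of (15). Then (11) and (14) yield

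$$\|Q_{Y_M}a\|\lesssim M^{-s/m}+K^{1/2}M^{-1-\beta\nu/m}\asymp M^{-s/m}+K^{-\nu/m}.$$

By (1), $D_{2M}\lesssim M^{-\alpha(\beta)}$. The spaces $\mathcal H_N$ are nested, so the bound extends to all $N$. ∎

Part (i) applies to nested dyadic lattices, so the gain in the third row of the table requires no change of centers. It even applies to centers confined to a corner of $\Omega$, for which the power function does not tend to zero uniformly.

### B. Translation-Invariant Kernels

A simpler perturbation suffices for the second row. Let $\lambda_k\triangleq(1+|k|^2)^{-s}$, and let $\varepsilon_k$, $k\in\mathbb Z^m$, be independent uniform random signs. Fix a real, even $\chi\in C_c^\infty$ equal to $1$ on $[-1,1]^m$, and set

$$\Psi(z)\triangleq\Phi(z)+\tau\chi(z)\sum_{k\in\mathbb Z^m}\varepsilon_k\lambda_k\cos(k\cdot z).\tag{17}$$

The rapid decay of $\hat\chi$ gives $\sum_k\lambda_k|\hat\chi(\omega-k)|\lesssim\hat\Phi(\omega)$. Hence, given $\eta$, we can fix $\tau>0$ so that $\Psi(y-z)$ is $\eta$-admissible for all choices of signs.

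**Theorem 4.** *There are well-separated sets of $N$ centers, $N\ge2$, such that almost every kernel (17) satisfies*

$$D_N\lesssim N^{-2s\nu/(m(s+\nu))}\log^2N,$$

*with a constant that may depend on the signs.*

*Proof.* *Step 1: The centers.* Let $p$ be a large power of two, $h\triangleq1/p$, and $M\triangleq p^m$. Divide $\Omega$ into $M$ cubes $o_i+[0,h]^m$. Choose, independently and uniformly,

$$z_i\in o_i+[h/4,h/2]^m,\qquad\theta_i\in[h/(8r),h/(4r)]^m.$$

The $(r+1)M$ centers $z_i+j\theta_i$, $0\le j\le r$, are well separated and have fill distance $O(h)$. It suffices to treat these sets, since other values of $N$ are reached by adding well-separated points.

For $k\in\mathcal F\triangleq\{k\in\mathbb Z^m:0<|k|\le h^{-2s}\}$, define

$$\gamma_k\triangleq\min\{1,h|k|\}^r,\qquad w_k\triangleq h^{-2s}\lambda_k\gamma_k,\qquad\psi_{ik}\triangleq\gamma_k^{-1}(e^{\mathrm ik\cdot\theta_i}-1)^re^{\mathrm ik\cdot z_i}.$$

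Then $|\psi_{ik}|\lesssim1$. We claim that some realization of the centers satisfies

$$\frac1M\sum_i\big(\operatorname{Re}(\psi_{ik}\zeta)\big)^2\asymp|\zeta|^2\qquad\text{for all }k\in\mathcal F,\ \zeta\in\mathbb C.\tag{18}$$

Since $2(\operatorname{Re}\zeta)^2=|\zeta|^2+\operatorname{Re}\zeta^2$, it suffices that the average of $|\psi_{ik}|^2$ exceed the modulus of the average of $\psi_{ik}^2$ by a positive constant. The size of $\mathcal F$ is polynomial in $M$. By Hoeffding's inequality and a union bound, we need only check this for the expected averages.

Jensen's inequality gives

$$\mathbb E|\psi_{ik}|^2\ge\gamma_k^{-2}\big(2-2|\mathbb Ee^{\mathrm ik\cdot\theta_i}|\big)^r\gtrsim1.$$

By independence, the expected average of $\psi_{ik}^2$ has modulus at most $\mathbb E|\psi_{1k}|^2$ times

$$\prod_{j:k_j\ne0}\Big|\frac{\sin(k_jh/4)}{k_jh/4}\Big|\,\Big|\frac{\sin k_j}{p\sin(k_j/p)}\Big|.$$

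Every factor is at most $1$. The first is at most $4\sin\frac14<1$ if $|k_j|\ge p$, and the second is at most $0.9$ if $1\le|k_j|<p$. This proves the claim. Fix such centers for each large $p$.

*Step 2: Measures that annihilate $\mathcal H_N$.* Write $\hat\mu(k)\triangleq\int e^{-\mathrm ik\cdot y}d\mu(y)$, and let

$$|\mu|_w^2\triangleq\sum_{k\in\mathcal F}w_k^2|\hat\mu(k)|^2,\qquad\Theta\triangleq\log^4M.$$

We show that, almost surely, for all large $p$,

$$\|\mu\|_{\rm TV}\le1\ \text{ and }\ a_\mu\perp\mathcal H_N\quad\Longrightarrow\quad|\mu|_w<\Theta.\tag{19}$$

Define the real matrix $X_\mu\triangleq M^{-1/2}\big[w_k\operatorname{Re}(\psi_{ik}\hat\mu(k))\big]_{i\le M,\,k\in\mathcal F}$. For $v\in\mathbb R^M$, let $\tilde v(k)\triangleq M^{-1/2}\sum_iv_i\psi_{ik}$. Then

$$\|X_\mu\|_{\rm F}\asymp|\mu|_w,\qquad|X_\mu^{\rm T}v|\le|\mu|_w\max_{\mathcal F}|\tilde v|,\qquad\|X_\mu\|_{\rm op}\lesssim\max_{\mathcal F}|\hat\mu|.\tag{20}$$

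The first estimate follows from (18), and the second is immediate. For the third, let $g(z)\triangleq\sum_{\mathcal F}c_k\lambda_k\operatorname{Re}(e^{\mathrm ik\cdot z}\hat\mu(k))$, so that

$$\Delta^r_{\theta_i}g(z_i)=h^{2s-m/2}(X_\mu c)_i.\tag{21}$$

These differences annihilate polynomials of degree less than $2s$. The Bramble–Hilbert lemma on each cube, followed by Parseval's identity, gives $|X_\mu c|\lesssim\|g\|_{H^{2s}(\Omega)}\lesssim|c|\max_{\mathcal F}|\hat\mu|$.

Under the hypotheses of (19), $\Psi*\mu$ vanishes at the centers. Hence, $\Delta^r_{\theta_i}(\Psi*\mu)(z_i)=0$ for every $i$. By Lemma 1, the contributions of $\Phi$ to these differences have absolute sum $O(h^{2\nu})=O(Mh^{2s})$. The frequency $k=0$ contributes nothing. The frequencies $|k|>h^{-2s}$ contribute $O(h^{4s\nu})=O(h^{2s})$ to each difference, since $\nu\ge\frac12$. Thus, (21) gives, for a constant $c_1$,

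$$|X_\mu\varepsilon|_1\le c_1M^{1/2}.\tag{22}$$

Consider the sets

$$\mathcal S\triangleq\{\mu:\|\mu\|_{\rm TV}\le1,\ |\mu|_w=\Theta\},\qquad\mathcal V\triangleq\{v:|v|_1\le c_1M^{1/2},\ |v|\le c_2\Theta\},$$

where the constant $c_2$ ensures that $2\|X_\mu\|_{\rm F}\le c_2\Theta$ on $\mathcal S$. If $\mathcal S$ is empty, then (19) follows by scaling.

We estimate the entropy of $\{\hat\mu:\mu\in\mathcal S\}$ and $\{\tilde v:v\in\mathcal V\}$, in the maximum norm over $\mathcal F$, by Maurey's method, as in [16]. Each of these vectors is the mean of a bounded random atom. The atoms are $0$ and $\pm(e^{-\mathrm ik\cdot y})_k$ in the first case, and $0$ and $\pm c_1(\psi_{ik})_k$ in the second.

By Hoeffding's inequality, some average of $O(t^{-2}\log M)$ atoms approximates the vector within $t/2$. Rounding $y$ to a lattice of spacing $\asymp th^{2s}$ gives $\log\mathcal N(t)\lesssim t^{-2}\log^2M$ for $t\ge1/|\mathcal F|$. For smaller $t$, a volume estimate gives $\log\mathcal N(t)\lesssim|\mathcal F|\log(1/t)$. Both entropy integrals are therefore $O(\log^2M)$.

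For a symmetric set of matrices with Frobenius radius $d_{\rm F}$ and operator-norm entropy integral $\mathcal E$, [9, Th. 1.4] gives

$$\mathbb E\sup_X\big||X\varepsilon|^2-\|X\|_{\rm F}^2\big|\lesssim d_{\rm F}\mathcal E+\mathcal E^2.$$

Also, by (20), on $\mathcal S\times\mathcal V$ we have

$$|X_\mu^{\rm T}v-X_{\mu'}^{\rm T}v'|\lesssim\Theta\big(\max_{\mathcal F}|\hat\mu-\hat\mu'|+\max_{\mathcal F}|\tilde v-\tilde v'|\big).$$

These estimates, together with (20) and (F3), show that

$$\mathbb E\Big[\sup_{\mathcal S}\big||X_\mu\varepsilon|^2-\|X_\mu\|_{\rm F}^2\big|+\sup_{\mathcal S\times\mathcal V}|v^{\rm T}X_\mu\varepsilon|\Big]\lesssim\Theta\log^2M.$$

By Markov's inequality, the bracket exceeds $\frac14\inf_{\mathcal S}\|X_\mu\|_{\rm F}^2\asymp\Theta^2$ with probability $O(\log^{-2}M)$. This is summable over powers of two, so almost surely it happens for only finitely many $p$.

For any other large $p$, suppose that (19) fails, and scale $\mu$ down so that $\mu\in\mathcal S$. Then $v\triangleq X_\mu\varepsilon$ satisfies

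$$\tfrac34\|X_\mu\|_{\rm F}^2\le|v|^2\le\tfrac54\|X_\mu\|_{\rm F}^2.$$

Together with (22), this places $v$ in $\mathcal V$. Hence, $|v|^2=v^{\rm T}X_\mu\varepsilon\le\frac14\|X_\mu\|_{\rm F}^2$, a contradiction. This proves (19).

*Step 3: The deviation.* Let $\mu$ satisfy the hypotheses of (19), and set $F\triangleq Ta_\mu=\Psi*\mu$. By (F2), $\|F\|_{L^2(\Omega)}\lesssim h^s\|a_\mu\|$. Extend $F|_\Omega$ by Stein's operator, which is bounded on both $L^2$ and $H^s$, and cut it off inside $(-\pi,\pi)^m$. The Fourier coefficients $F_k$ of the result satisfy

$$\sum_k(h^{-2}+|k|^2)^s|F_k|^2\lesssim\|a_\mu\|^2.$$

Since $(1-\eta)\|a_\mu\|^2\le\int F\,d\mu$, the Cauchy–Schwarz inequality gives

$$\|a_\mu\|^2\lesssim\sum_k(h^{-2}+|k|^2)^{-s}|\hat\mu(k)|^2.\tag{23}$$

Testing $a_\mu$ against $\chi$ times trigonometric polynomials gives $\sum_k\lambda_k|\hat\mu(k)|^2\lesssim\|a_\mu\|^2$. The terms of (23) with $|k|\le c_3/h$ thus total $O((h^2+c_3^2)^s\|a_\mu\|^2)$. For a small constant $c_3$ and large $p$, they are absorbed into the left-hand side.

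Let $J\triangleq(h^{2s}\Theta)^{-1/(s+\nu)}\le h^{-2s}$. For $c_3/h<|k|\le J$, we have $\lambda_k\lesssim J^{2s}h^{4s}w_k^2$. The terms with $|k|>J$ total $O(J^{-2\nu})$. Hence, by (19),

$$\|a_\mu\|\lesssim J^sh^{2s}\Theta+J^{-\nu}=2(h^{2s}\Theta)^{\nu/(s+\nu)}.$$

Since $h\asymp N^{-1/m}$ and $\nu/(s+\nu)<\frac12$, the result follows from (1). ∎

The improvements in Theorems 3 and 4 have a cost. Suppose that every element of the unit ball is within uniform distance $\rho$ of some $v\in\mathcal H_N$ with $\|v\|\le R$, where $R\ge1$. Among $K\asymp NR^2$ orthonormal bumps, one has $\|Q_{\mathcal H_N}b\|\le1/(2R)$. Its approximant satisfies $\langle b-v,b\rangle\ge\frac12$, so (2) gives $\rho\gtrsim(NR^2)^{-\nu/m}$. Beating the power function rate therefore requires approximants of growing native norm, which increases the transient bound obtained from (9).

## VI. Rigid-Body Example

Consider the angular velocity model of [1], with $A=0$, $C=I_3$, and $B$ the inverse of the inertia matrix. Normalize the operating cube to $\Omega$, and include the Coriolis term on that cube in $f$. Condition (7) holds with $P=B^{-1}$ and $L$ a positive multiple of $I_3$. Without noise, $e=y-\hat x$ is measured, so the gate in (6) can be evaluated.

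Take $s=m=3$. By Theorems 1–4, the number of centers needed for a worst-case ultimate error $d$ has order:

- $d^{-2}$ for the Matérn kernel, even with optimally placed centers;
- $d^{-3/2}$, up to logarithms, for the best translation-invariant kernel on well-separated centers;
- $d^{-4/3}$ for the best kernel on nested lattices;
- $d^{-1}$ for the best kernel and centers, which is attained with $\beta=2$.

## VII. Conclusion

For fixed gains and noise-free outputs, the ultimate error of a native space adaptive observer is governed by best uniform approximation. For integer Sobolev orders on a cube, the optimal power function rate is sharp for the Matérn kernel. Arbitrarily close kernels improve it by a factor of order $\sqrt N$, and no kernel with the same native space does better. Thus, the native space and the order of the power function do not determine the attainable accuracy.

Our improved kernels come from probabilistic constructions, and the results count adaptive parameters rather than arithmetic operations. Deterministic constructions, the optimal rate for radial kernels, and the necessity of the logarithm in Theorem 4 remain open.

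## References

[1] S. Niu, H. Wang, H. Moon, A. L'Afflitto, A. Kurdila, and D. Stilwell, "Vector-valued native space embedding for adaptive state observation," arXiv:2510.22374, 2025.

[2] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.

[3] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[4] I. Steinwart, "A short note on the comparison of interpolation widths, entropy numbers, and Kolmogorov widths," *J. Approx. Theory*, vol. 215, 2017; arXiv:1606.05500.

[5] G. Santin, T. Wenzel, and B. Haasdonk, "On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces," arXiv:2307.09811, 2023.

[6] T. Wenzel and G. Santin, "On the optimal shape parameter for kernel methods: Sharp direct and inverse statements," arXiv:2601.14070, 2026.

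[7] Y. Hou and Y. Li, "Kernel ridge regression over Hölder classes: Function and derivative losses," arXiv:2607.26065, 2026.

[8] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, vol. 25, 1999.

[9] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[10] D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge Univ. Press, 1996.

[11] N. Tomczak-Jaegermann, "Dualité des nombres d'entropie pour des opérateurs à valeurs dans un espace de Hilbert," *C. R. Acad. Sci. Paris Sér. I*, vol. 305, 1987.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[13] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: Theory and randomized algorithms," *J. Mach. Learn. Res.*, vol. 23, 2022.

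[14] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[15] R. Schaback, "Error estimates and condition numbers for radial basis function interpolation," *Adv. Comput. Math.*, vol. 3, 1995.

[16] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.
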